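\documentclass{article}

\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\qed}{\hspace{\stretch{1}}$\Box$}
\newenvironment{proof}{\begin{quote}\textbf{Proof:}}{\hfill\qed\end{quote}}
\newenvironment{example}{\begin{ex}\rm}{\hfill\qed\end{ex}}

\newcommand{\ZZ}{{\cal Z}}
\newcommand{\RR}{{\cal R}}
\newcommand{\DD}{{\cal D}}
\newcommand{\ibounds}{bounds($\ZZ$)}
\newcommand{\rbounds}{bounds($\RR$)}
\newcommand{\dbounds}{bounds($\DD$)}

\begin{document}

\title{Finite Domain Bounds Consistency\\ via Opposite Corners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite domain solvers prune their search by removing values that have no
support in some constraint. Choi, Harvey, Lee and Stuckey proved that, for
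one linear equation over explicitly listed integer domains, it is NP-complete
to check domain, \dbounds{} or \ibounds{} consistency. In this paper we give
a simpler proof. We append one term to a SUBSET SUM equation so that the
coefficients add up to twice the target. The complement of a 0/1 solution is
then another solution, and the two together support every value. We also give
short proofs of their four sufficient conditions for different notions of
bounds consistency to agree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Solvers for finite domain constraint problems alternate between branching and
the removal of unsupported values~\cite{mackworth}. \emph{Domain consistency}
asks that every remaining value of every variable take part in a solution of
the constraint. \emph{Bounds consistency} asks this only of the smallest and
largest values. Choi, Harvey, Lee \& Stuckey~\cite{chls} separated three
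versions of the latter, called \dbounds{}, \ibounds{} and \rbounds{}
consistency, according to where the solutions may lie.

The choice matters a great deal for linear equations. Whereas \rbounds{}
consistency can be checked with linearly many arithmetic operations, checking
any of the three stronger notions is
NP-complete~\cite[Proposition~12]{chls}. We regard this as the main theorem
of that paper. It says more than the familiar observation that
\emph{enforcing} these notions would solve SUBSET SUM, because a solvable
equation can fail the check: consider $x_1+2x_2=1$ over $\{0,1\}$. A reduction
has to support \emph{all} the bounds whenever the answer is yes.

The original reduction achieves this with two auxiliary variables, two planted
solutions, and an argument that excludes unintended solutions. In this paper
we use one auxiliary variable and one identity, which makes each solution
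supply the supports that it lacks. We start from the same problem,
SUBSET SUM, whose NP-completeness is the only external result we need. We then
give short proofs of the four equivalence
results~\cite[Propositions~17--20]{chls} as well. The statements are due to
Choi \emph{et al.}; our contribution lies in the proofs, whose antecedents are
discussed in Section~\ref{sec:related}.

\section{Background}\label{sec:background}

We write $\ZZ$ for the integers and $\RR$ for the reals. Throughout, $c$ is a
constraint on variables $x_1,\ldots,x_n$, and an assignment to these variables
is written as a vector $d=(d_1,\ldots,d_n)$. When $c$ is also read over the
reals, its integer solutions are its real solutions that lie in $\ZZ^n$.

A \emph{domain} $D$ gives each variable a finite nonempty set $D(x_i)$ of
integers. We write $d\in D$ if $d_i\in D(x_i)$ for all $i$. The \emph{bounds}
of $x_i$ are $l_i=\min D(x_i)$ and $u_i=\max D(x_i)$, and the \emph{box} of
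$D$ is
\[
B=\{d\in\RR^n \mid l_i\le d_i\le u_i \mbox{ for all } i\}.
\]
A \emph{corner} of $B$ is a vector with $d_i\in\{l_i,u_i\}$ for all $i$. Every
corner belongs to $D$. A \emph{support} for the value $v$ of $x_i$ is a
solution $d$ of $c$ with $d_i=v$.

\begin{defn}
$D$ is \emph{domain consistent} for $c$ if, for every $i$, every value in
$D(x_i)$ has a support in $D$.
\end{defn}

In complexity statements, integers are written in binary and each $D(x_i)$ is
given by listing its elements, as in Bessiere \emph{et al.}~\cite{bhhw}. The
SUBSET SUM problem asks, for positive integers $a_1,\ldots,a_{n-1}$ and a
positive target $a_0$, whether
\[
a_1x_1+\cdots+a_{n-1}x_{n-1}=a_0
\]
has a solution in $\{0,1\}^{n-1}$. It is NP-complete~\cite{karp,gj}.

\section{The Different Notions and Their Complexity}\label{sec:main}

The three notions of Choi \emph{et al.}\ differ only in the set from which
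supports are drawn.

\begin{defn}
$D$ is \emph{\dbounds{}}, \emph{\ibounds{}} or \emph{\rbounds{} consistent}
for $c$ if both bounds of every variable have a support in $D$, in
$B\cap\ZZ^n$, or in $B$, respectively.
\end{defn}

Each of these sets is contained in the next, so
\begin{equation}\label{eq:chain}
\mbox{domain}\;\Rightarrow\;\mbox{\dbounds}\;\Rightarrow\;
\mbox{\ibounds}\;\Rightarrow\;\mbox{\rbounds}.
\end{equation}
The last two implications are strict~\cite[Proposition~6]{chls}, as parity
shows.

\begin{example}
For $x_1+x_2+x_3=3$ with every $D(x_i)=\{0,2\}$, the permutations of $(0,1,2)$
show that $D$ is \ibounds{} consistent. It is not \dbounds{} consistent, since
the left side is even on $D$.

For $2x_1+2x_2+2x_3=3$ with every $D(x_i)=\{0,1\}$, the permutations of
$(0,\frac12,1)$ show that $D$ is \rbounds{} consistent. It is not \ibounds{}
consistent, since the left side is even on $\ZZ^3$.
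\end{example}

We now come to the main theorem.

\begin{theorem}[Choi, Harvey, Lee \& Stuckey]\label{thm:main}
For each of domain, \dbounds{} and \ibounds{} consistency, it is NP-complete
to decide, given integers $a_0,\ldots,a_n$ and an explicitly listed domain
$D$, whether $D$ is consistent for $a_1x_1+\cdots+a_nx_n=a_0$.
\end{theorem}

\begin{proof}
A list of the required supports is a certificate of polynomial size that can
be verified in polynomial time, so each problem is in NP.

Given a SUBSET SUM instance $a_1,\ldots,a_{n-1}$ with target $a_0$, define the
integer $a_n$ by
\[
a_1+\cdots+a_n=2a_0 .
\]
Take the equation $\sum_{i=1}^n a_ix_i=a_0$ with every $D(x_i)=\{0,1\}$. This
construction takes polynomial time. The three notions coincide here, as every
value is a bound and every integer point of $B$ is in $D$.

If $D$ is consistent, a support in $D$ for $x_n=0$ solves the SUBSET SUM
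instance. Conversely, a solution of the instance, extended by $d_n=0$, is a
solution $d\in D$ of the equation. Its complement $(1-d_1,\ldots,1-d_n)$ is
also a solution, because
\[
\sum_{i=1}^n a_i(1-d_i)=2a_0-a_0=a_0 .
\]
These two solutions give every variable both of its values, so $D$ is
consistent.
\end{proof}

Geometrically, $a_n$ is chosen so that the hyperplane passes through the
centre of the unit cube. Such a hyperplane meets the corners in opposite
pairs.

\begin{example}
The numbers $3,5,9$ with target $8$ give $3x_1+5x_2+9x_3-x_4=8$. The sum
$3+5=8$ yields the solution $(1,1,0,0)$, and its complement $(0,0,1,1)$
supports the other four values. With target $10$, which is not a subset sum,
we get $3x_1+5x_2+9x_3+3x_4=10$. This has no 0/1 solution.
\end{example}

The second case is typical. Of two complementary solutions, one has $x_n=0$,
so a negative instance always gives an equation with no solution in $D$. The
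reduction therefore shows that it is NP-hard to check, for linear equations,
\emph{any} property that follows from domain consistency and that implies the
existence of an integer solution in $B$.

The listing of domains is used only to bound the number of supports in a
certificate for domain consistency. If domains are instead given as unions of
intervals, the same proof gives NP-completeness for \dbounds{} and \ibounds{}
consistency, and NP-hardness for domain consistency.

\section{Cases of Equivalence}\label{sec:equiv}

Corners also explain why the notions agree on several common constraints. This
section is independent of Theorem~\ref{thm:main}. In view
of~(\ref{eq:chain}), each proof below assumes that $D$ is \rbounds{}
consistent and derives the strongest notion claimed.

Let $p$ be a corner of $B$ and $q$ the opposite corner, so that
$\{p_i,q_i\}=\{l_i,u_i\}$ for all $i$. For $d,e\in B$, write $d\preceq e$ if
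each $d_i$ lies weakly between $p_i$ and $e_i$. This is the coordinatewise
order with least point $p$ and greatest point $q$.

\begin{defn}
A constraint $c$ is \emph{monotonic} on $B$ if $p$ can be chosen so that,
whenever $d\preceq e$ and $e$ is a real solution of $c$, so is $d$.
\end{defn}

By changing one coordinate at a time, one sees that this is the notion used
in~\cite{chls}, where each variable is ordered by $<$ or by $>$. It derives
from Zhang \& Yap~\cite{zy} and covers all linear inequalities.

\begin{proposition}\label{prop:mono}
If $c$ is monotonic on $B$, all four notions in~(\ref{eq:chain}) agree.
\end{proposition}

\begin{proof}
Let $v\in D(x_i)$, and let $e\in B$ support the bound $q_i$. Replacing the
$i$th coordinate of $p$ by $v$ gives a vector $d\in D$ with $d\preceq e$.
Hence $d$ supports $v$.
\end{proof}

For disequations, convexity takes the place of the order.

\begin{proposition}\label{prop:diseq}
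The three notions of bounds consistency agree for
$\sum_{j=1}^n a_jx_j\neq a_0$.
\end{proposition}

\begin{proof}
Fixing a variable at a bound defines a face of $B$. If $\sum_j a_jx_j$ were
equal to $a_0$ at all corners of this face, it would equal $a_0$ on the whole
face, and the bound would have no support in $B$. So one of these corners is a
support.
\end{proof}

The last two cases use the neighbours of $p$ and $q$. Let $p^i$ be $p$ with
its $i$th coordinate replaced by $q_i$, and let $q^i$ be $q$ with its $i$th
coordinate replaced by $p_i$. Call a real function $f$ \emph{increasing} if
$d\preceq e$ implies $f(d)\le f(e)$.

\begin{lemma}\label{lem:corner}
Suppose that the real solutions of $c$ in $B$ are the zeros of an increasing
function $f$, defined on a subset of $B$ that contains the corners. If $D$ is
\rbounds{} consistent for $c$, then $f(p^i)\le 0\le f(q^i)$ for every $i$.
\end{lemma}

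\begin{proof}
A support $d\in B$ for the bound $q_i$ satisfies $p^i\preceq d$, and a support
$e\in B$ for the bound $p_i$ satisfies $e\preceq q^i$. Both are zeros of $f$.
\end{proof}

With two variables, $p$ and $q$ have the same neighbours.

\begin{proposition}\label{prop:fun}
The three notions of bounds consistency agree for $x_1=g(x_2)$, where $g$ is a
monotonic real function on a subset of $\RR$ and the constraint is false where
$g$ is undefined.
\end{proposition}

\begin{proof}
Both bounds of $x_2$ have supports, so $f=x_1-g(x_2)$ is defined at the
corners. It is increasing for $p=(l_1,u_2)$ if $g$ is nondecreasing, and for
$p=(l_1,l_2)$ if $g$ is nonincreasing. Since $p^1=q^2$ and $p^2=q^1$,
Lemma~\ref{lem:corner} makes both of these corners solutions. Being opposite,
they support all the bounds.
\end{proof}

The hypothesis in~\cite{chls} that $g$ is bijective is thus not needed. With
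more variables, we walk from a neighbour of $p$ to a neighbour of $q$.

\begin{proposition}\label{prop:unit}
Let $a_0,a_1$ be integers and $a_2,\ldots,a_n\in\{-1,1\}$. Then \rbounds{} and
\ibounds{} consistency agree for $\sum_{j=1}^n a_jx_j=a_0$.
\end{proposition}

\begin{proof}
For $n=1$ the two definitions are the same, so let $n\ge2$. Put $p_j=l_j$ if
$a_j\ge0$ and $p_j=u_j$ otherwise. Then $f=\sum_j a_jx_j-a_0$ is increasing.

Fix $i\ge2$. The corners $p^i$ and $q^1$ both have $x_1=p_1$ and $x_i=q_i$.
Walk from $p^i$ to $q^1$ by moving each remaining coordinate $x_j$ in turn
from $p_j$ to $q_j$ in unit steps. Each step raises the integer $f$ by one,
and $f(p^i)\le0\le f(q^1)$ by Lemma~\ref{lem:corner}. The walk therefore
contains an integer solution in $B$, which supports $x_1=p_1$ and $x_i=q_i$.
In the same way, the walk from $p^1$ to $q^i$ contains a support for $x_1=q_1$
and $x_i=p_i$. As $i$ varies, this covers every bound.
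\end{proof}

\section{Related Work}\label{sec:related}

Choi \emph{et al.}~\cite{chls} give the closest earlier proof of
Theorem~\ref{thm:main}. In our notation, their reduction uses the 0/1 equation
\[
\sum_{i<n}a_ix_i-a_0y-\Bigl(\sum_{i<n}a_i\Bigr)z=0 .
\]
They exhibit two solutions that support every value except $y=1$, rule out
$y=z=1$ (which relies on the positivity of the data), and identify the
remaining supports of $y=1$ with solutions of the instance. Our proof drops
one variable, both planted solutions and the excluded case, and it makes no
use of signs. Their equations are always solvable, a feature that ours lack
and that the theorem does not require.

Zhang \& Yap~\cite{zy} observe that enforcing arc consistency on linear
constraints is intractable. Later accounts, such as Bordeaux
\emph{et al.}~\cite{bknv} and Ab\'{\i}o \emph{et al.}~\cite{ams}, give the
reason that a propagator for an equation would solve a knapsack or subset sum
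problem. As noted in Section~\ref{sec:intro}, that argument concerns
enforcement and does not by itself give a reduction to checking.

Bessiere \emph{et al.}~\cite{bhhw} study this distinction for arbitrary
constraints. Their Observation~2 proves that checking domain consistency is
NP-complete in general, by encoding 3-colouring as one constraint and
permuting the colours. Gottlob~\cite{gottlob} deliberately adds symmetry to
formulas so that, if they are satisfiable at all, every assignment to a fixed
number of variables extends to a solution. The idea of obtaining all supports
from one by symmetry is theirs or older. Balancing a subset sum instance with
extra numbers is also classical: it is how Karp~\cite{karp} reduces KNAPSACK
to PARTITION, and the variant with one extra number is a textbook exercise.
Indeed, when $a_n=0$ our equation is a PARTITION instance and $x_n$ can be
omitted. Our observation is that this balancing already gives a single linear
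equation all the symmetry that Theorem~\ref{thm:main} needs. We have not found
the theorem proved in this way elsewhere.

Chabert \& Jaulin~\cite{cj} and Araya \emph{et al.}~\cite{atn} exploit
monotonicity to obtain hull consistency for real constraints. The corner
evaluation in Lemma~\ref{lem:corner} is standard in that setting, and for
linear constraints it gives the usual bound propagation
inequalities~\cite{bknv}.

Propositions~\ref{prop:mono}, \ref{prop:diseq} and~\ref{prop:fun} condense the
endpoint arguments of~\cite{chls}, which are in turn related to those of
Schulte \& Stuckey~\cite{ss}. The original proof of
Proposition~\ref{prop:unit} rounds a real solution to support the bounds of
$x_1$, and then handles each other variable by placing it and $x_1$ at
opposite extremes. We keep the second idea. It supports the bounds of $x_1$
too, so the rounding argument can be removed.

\section{Conclusion}\label{sec:concl}

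We have simplified two parts of the theory of finite domain bounds
consistency. The hardness of checking domain, \dbounds{} and \ibounds{}
consistency for a linear equation follows from one identity: when the
coefficients sum to twice the right-hand side, 0/1 solutions come in
complementary pairs. The four equivalence results of Choi \emph{et al.}\ follow
from inspecting the corners of the box and, in one case, walking between them.

\end{document}
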